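# The narrowest rational bounds for the risk of James-Stein estimators

Claude

*Autonomous unpublished manuscript*

Abbreviated title: NARROWEST RATIONAL BOUNDS

Key words and phrases: Multivariate normal, non-central chi-square, rational approximation, Halphen's constant.

AMS subject classification: Primary 62C99, secondary 41A20.

## ABSTRACT

The relative risk of the James-Stein estimator in dimension $p$ is to be enclosed, for all $\theta$, between two rational functions of $|\theta|^2$ of degree at most $n$. An asymptotically exact expression is obtained for the least possible width of the enclosure. It holds as $n+p\to\infty$, with no restriction on the relative sizes of $n$ and $p$. For $n=o(\sqrt p)$ it reduces to $n!/(8p)^n$. For the positive part estimator, and $n\ge1$ at most a small multiple of $p$, the least width is $p^{-1}$ times a factor that decreases only geometrically in $n$. Thus, as $p\to\infty$, a width of order $p^{-2}$ requires degree 2 for the first estimator and degree of order $\log p$ for the second.

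## 1. INTRODUCTION

The risk of the James-Stein estimator can be bracketed closely by simple fractions. We determine how close such brackets can be.

Let $X$ be $p$-variate normal, $p\ge3$, with mean $\theta$ and identity covariance matrix. Write $R(\theta,\delta)=E|\delta(X)-\theta|^2$, $\lambda=|\theta|^2$, and

$$\delta^{js}(X)=\Big(1-\frac{p-2}{|X|^2}\Big)X,\qquad \delta^{+}(X)=\Big(1-\frac{p-2}{|X|^2}\Big)^+X .$$

A real rational function has degree at most $n$ if its numerator and denominator do. Define

$$w_n(p)=\inf\ \sup_{\lambda\ge0}\,[r_2(\lambda)-r_1(\lambda)],$$

the infimum being over pairs of degree at most $n$ with $r_1(\lambda)\le R(\theta,\delta^{js})/p\le r_2(\lambda)$ for all $\theta$. The coefficients may depend on $p$ in any way. Define $w_n^+(p)$ likewise for $\delta^+$.

Casella and Hwang (1982) showed that both risk ratios tend to $c/(c+1)$ when $\lambda/p\to c$. The bounds for $\delta^{js}$ in their report have degree one and width $2(p-2)/p^2$. The sharper pair that is often quoted,

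$$\frac1{p-2+\lambda}\le E|X|^{-2}\le \frac{p}{(p-2)(p+\lambda)},$$

gives a width asymptotic to $1/(2p)$. We shall see that the optimum is asymptotic to $1/(8p)$, and Theorem 1 gives the corresponding answer for every degree. Casella and Hwang also found $\delta^+$ harder to bound. Theorem 2 shows that this difficulty is intrinsic.

Put $a=(p-2)/2$ and $f(s)=\sum_{j\ge0}\Gamma(a+1)s^j/\Gamma(a+1+j)$. If $J$ is Poisson with mean $\lambda/2$, then $(p-2)E|X|^{-2}=E[a/(a+J)]=f(-\lambda/2)$. Hence

$$\frac{R(\theta,\delta^{js})}{p}=1-\frac{p-2}{p}\,f(-\lambda/2). \tag{1.1}$$

For integer $a$, $f/a!$ is the function $\varphi_a$ of numerical analysis, and $a=0$ gives the exponential. Gonchar and Rakhmanov (1987) proved that the best rational approximations to $e^s$ on $(-\infty,0]$ converge with ratio $q_0=1/9.28902\ldots$, Halphen's constant. Aptekarev (2002) proved the conjecture of Magnus (1994) that the error is asymptotic to $2q_0^{n+1/2}$. Magnus and Meinguet (2024) treat bounded intervals. Following the computations of Schmelzer and Trefethen (2007), the ratio $q_0$ was established for $\varphi$-functions of fixed index; see Stahl and Schmelzer (2009) and Schmelzer (2026). In the statistical problem the index grows, and $q_0$ no longer describes the error. We know of no earlier sharp result in that situation.

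The method is to construct a rational function whose error nearly equioscillates, which gives an upper and a lower bound at once. This plan, and the use of $n+\frac12$ in place of $n$, come from the work of Gonchar, Rakhmanov and Aptekarev. Here the arc carrying the poles collapses, after scaling, when $n/p\to0$. We therefore model the whole arc by parabolic cylinder functions, as in Olver's (1975) treatment of two turning points.

The essential calculation is the evaluation of one integral. For $0<m<1$, let $K$ and $\mathbf E$ be the complete elliptic integrals with parameter $m$ (modulus $\sqrt m$), and let $K'=K(1-m)$. Set

$$q=e^{-\pi K'/K},\qquad \xi=2\mathbf E/K-1,\qquad \sigma=1-2m,\qquad S=1-2\sigma\xi+\xi^2>0 .$$

A dot denotes the operator $4m(1-m)\,d/dm$. The classical differentiation formulas read

$$\dot K=(\xi-\sigma)K,\qquad \dot\xi=-S,\qquad \dot\sigma=-2(1-\sigma^2),\qquad \dot q/q=\pi^2/K^2. \tag{1.2}$$

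So $\xi$ decreases from 1 and has a single zero $m_0=0.8261\ldots$. Halphen's constant is $q_0=q(m_0)$. From (1.2),

$$(K^2S/\xi)^{\textstyle\cdot}=K^2[S^2/\xi^2+4(1-\sigma^2)], \tag{1.3}$$

so $K^2S/\xi$ increases from 0 to $\infty$ on $(0,m_0)$. For real $a\ge0$ and $\nu>0$, the equations

$$a=\rho\,\xi,\qquad \nu=\rho K^2S/\pi^2 \tag{1.4}$$

therefore determine $m\in(0,m_0]$ and $\rho>0$. If $a>0$, then (1.2) shows that this $m$ maximizes $q^\nu\xi^a$. Let $b=\rho e^{i\beta}$, where $\cos\beta=\sigma$ and $0<\beta<\pi$. The point $b$ is continuous in $(a,\nu)$ and homogeneous of degree one, and $b\to a$ as $\nu\to0$.

Let $\Omega=\mathbb C\setminus(-\infty,0]$. Let $y(s)=\sqrt{(s-b)(s-\bar b)}$, with $y(0)=\rho$ and with the cut along the arc of $|s|=\rho$ that joins $\bar b$ to $b$ in $\Omega$. Then $y\sim-s$ at infinity. Define

$$\mu(x)=\frac{x+a}{|x+b|},\qquad I(s)=\frac1\pi\int_0^\infty\frac{\mu(x)\,dx}{\sqrt x\,(x+s)},\qquad B(s)=y(s)I(s)+\frac{s-a}{\sqrt s}.$$

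Since $\mu>0$, the function $I$ has no zero in $\Omega$. (Xue and Zhang (2026) use a similar Stieltjes integral for the exponential on sectors.) In the upper half plane, slit along the arc, put

$$P(s)=\int_0^s\frac{B(t)}{\sqrt t}\,dt,\qquad H(s)=P(s)-s+a+a\log(s/\rho)+\nu\log q . \tag{1.5}$$

Thus $H'=yI/\sqrt s$.

**LEMMA 1:** *The function $B$ is holomorphic on the Riemann sphere outside the arc, is real on the real axis, and vanishes at infinity. Moreover $H(b)=i\pi\nu$.*

Proof: The substitution $x=\rho\tan^2(t/2)$ gives $|x+b|=\rho\sec^2(t/2)\sqrt{1-m\sin^2t}$, and

$$\int_0^\infty\frac{dx}{\sqrt x\,|x+b|}=\frac{2K}{\sqrt\rho},\qquad \int_0^\infty\Big(\frac{x}{|x+b|}-1\Big)\frac{dx}{\sqrt x}=-2\xi K\sqrt\rho .$$

(In the second integral, subtract the derivative of $2\sqrt\rho\tan(t/2)[\sqrt{1-m\sin^2t}-1]$.) Using $a=\rho\xi$ and the substitution $x\mapsto\rho^2/x$, we obtain

$$\int_0^\infty\frac{\mu(x)-1}{x^{1/2}}\,dx=0,\qquad \int_0^\infty\frac{\mu(x)-\mu(0)}{x^{3/2}}\,dx=\frac{2K(1-\xi^2)}{\sqrt\rho}. \tag{1.6}$$

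At $s=-x\pm i0$ the two terms of $B$ have imaginary parts $\mp(x+a)/\sqrt x$ and $\pm(x+a)/\sqrt x$. So $B$ is real on the negative axis and continues across it. A small rotation of the ray of integration shows that $I=O(|s|^{-1/2})$ throughout $\Omega$. Hence the singularities of $B$ at 0 and $\infty$ are removable. Replacing $\mu$ by 1 turns $I$ into $s^{-1/2}$, so limits along the positive axis and (1.6) give

$$B(\infty)=0,\qquad B(0)=2\sqrt\rho\,K(1-\xi^2)/\pi .$$

Now fix $a>0$ and let $m$ vary, with $\rho$ and $\nu$ given by (1.4). The function $y\dot B=\frac12(y^2)^{\textstyle\cdot}I+y^2\dot I$ is holomorphic across the arc and bounded at infinity. It is therefore the constant $\rho\dot B(0)$. From (1.2)–(1.4),

$$\sqrt\rho\,K\dot B(0)=\frac{\rho K^2}{\pi\xi}\,[S^2+4\xi^2(1-\sigma^2)]=\pi\dot\nu,\qquad (\nu\log q-a\log\rho)^{\textstyle\cdot}=\dot\nu\log q .$$

Integration along $[0,\rho]$, and then along the inner side of the arc, gives

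$$\int_0^b\frac{ds}{\sqrt s\,y(s)}=\frac{K'}{\sqrt\rho}+\frac{i}{\sqrt\rho}\int_0^\beta\frac{dt}{\sqrt{2\cos t-2\cos\beta}}=\frac{K'+iK}{\sqrt\rho}.$$

Since $H(s)-H(b)$ is $(s-b)^{3/2}$ times an analytic function, the motion of $b$ contributes nothing to the derivative of $H(b)$. Thus

$$[H(b)]^{\textstyle\cdot}=\pi\dot\nu\,(K'/K+i)+\dot\nu\log q=i\pi\dot\nu .$$

As $m\to0$ we have $b\to a$, $y\to a-s$, $I\to s^{-1/2}$, $B\to0$ and $\nu\log q\to0$. Hence $H(b)\to0$, and so $H(b)=i\pi\nu$. The case $a=0$ follows by continuity. Q.E.D.

## 2. THE LEAST WIDTH FOR THE RISK RATIO

For integers $n\ge0$ and $p\ge3$, let $\nu=n+\frac12$, $a=(p-2)/2$, and

$$\kappa=\frac{n!}{\sqrt{2\pi}}\Big(\frac e\nu\Big)^{\nu},\qquad A=\Gamma(a+1)\Big(\frac ea\Big)^a\max_{0<m<m_0}\ q^{\nu}\Big(\frac{2\mathbf E}{K}-1\Big)^a .$$

By Stirling's formula, $\kappa\to1$ as $n\to\infty$.

**THEOREM 1:** *As $n+p\to\infty$ in any manner,*

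$$w_n(p)=4\,\frac{p-2}{p}\,\kappa A\,[1+o(1)] .$$

Two further lemmas are needed. The first changes $H$ into a standard function. Let $\Sigma$ be the segment joining $\pm2i\sqrt\nu$. Off $\Sigma$, let $W(\zeta)=\sqrt{\zeta^2+4\nu}$, with $W\sim\zeta$ at infinity. In the upper half plane slit along $\Sigma$, put

$$F(\zeta)=2\pi i\nu-\frac{\zeta W}{2}-2\nu\log\frac{\zeta+W}{2\sqrt\nu},\qquad\text{so that } F'=-W .$$

The real parts of $F$, $H$ and $P$ are extended to the lower half plane by reflection.

**LEMMA 2:** *Let $a\ge0$ and $\nu>0$ be real. There is a univalent function $\zeta$ on $\Omega$, real and increasing on the positive axis, with the following properties.*

*(i) The image contains the imaginary axis. The preimage of that axis is a curve passing around $(-\infty,0]$, with $\operatorname{Re}s\to-\infty$ at both ends. Its subarc $\gamma=\zeta^{-1}(\Sigma)$ joins $\bar b$ to $b$.*

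*(ii) If the cut of $y$, $P$ and $H$ is moved to $\gamma$, then $H=F\circ\zeta$.*

*(iii) With this cut, $\operatorname{Re}P$ is the Green potential in $\Omega$ of a positive measure on $\gamma$ of mass $2\nu$. Also $P(-x)=i\phi(x)$, where $\phi$ increases from 0 to $2\pi\nu$ on $[0,\infty]$.*

Proof: By Lemma 1, $P$ is continuous at 0 and $\infty$ and is imaginary on the negative axis. Also, continuation around $b$ changes $H$ into $2\pi i\nu-H$. So $|\operatorname{Re}H|$ is single valued and subharmonic in the upper half plane, and its zero set contains no closed curve. Since $I\neq0$, this set consists of smooth arcs. Three of them meet at $b$, and there is no other junction.

We count the ends of these arcs.

- On the positive axis, the branch of $H$ continued from 0 is real and has derivative $|s-b|I/\sqrt s>0$. It is negative near 0 and tends to $+\infty$, so it has one zero $s_0$.
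- On the negative axis, $\operatorname{Re}H(-x)=x+a+a\log(x/\rho)+\nu\log q$ has one zero $x_0$.
- At infinity, $H\sim-s$ and $H'\to-1$.

Exactly one arc ends at each of $s_0$, $-x_0$ and $\infty$. The zero set therefore consists of three arcs joining $b$ to these points. They divide the half plane into domains $D_1,D_2,D_3$, which border $(-x_0,s_0)$, $(-\infty,-x_0)$ and $(s_0,\infty)$ respectively.

Let $\gamma$ be the arc from $b$ to $s_0$ together with its mirror image, and take it as the cut. Then $\operatorname{Re}H$ is negative in $D_1$ and $D_3$ and positive in $D_2$. It vanishes on $\gamma$ and is negative on both sides. So $\operatorname{Re}P$ is superharmonic in $\Omega$, the points $b,\bar b$ being removable. Having zero boundary values, it is the Green potential of a positive measure on $\gamma$. The Cauchy-Riemann equations now show that $\phi$ increases. On $(s_0,\infty)$ we have $\operatorname{Im}P=\operatorname{Im}H=2\pi\nu$, so $\phi(\infty)=2\pi\nu$. The flux through the two sides of the negative axis is $4\pi\nu$, which gives mass $2\nu$. This proves (iii).

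Along the level arcs bounding any one $D_j$, $\operatorname{Im}H$ is strictly monotone. Along each real piece of the boundary (split at 0), $\operatorname{Re}H$ is strictly monotone. Furthermore $\operatorname{Im}H(-x)=\pi a+\phi(x)$ is positive and increasing. Hence $H$ is one-to-one on each $\partial D_j$. Since it omits a half plane on $D_j$, the argument principle shows that it is univalent there. The three images lie, respectively, in

$$\{\operatorname{Re}<0,\ \operatorname{Im}>0\},\qquad\{\operatorname{Re}>0\},\qquad\{\operatorname{Re}<0,\ \operatorname{Im}<2\pi\nu\}. \tag{2.1}$$

The image of $D_2$ is the part of the right half plane below the curve $H(-x)$, $x>x_0$. This curve starts above $H(b)$ and rises, so the image contains the ray $i\pi\nu+(0,\infty)$.

The same reasoning applies to $F$. Its level arcs are the slit and two arcs from $2i\sqrt\nu$ to infinity, and it maps the three resulting domains *onto* the sets (2.1). Define $\zeta=F^{-1}\circ H$ on each $D_j$. The definitions agree on the common arcs and give a univalent map of the upper half plane into itself, real on the positive axis. Extend it by reflection. Finally, $F$ maps the imaginary axis above $\Sigma$ onto $i\pi\nu+(0,\infty)$, and $H\sim-s$. This gives (i). Q.E.D.

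Now let $\nu=n+\frac12$. Then $e^F$ extends to an odd holomorphic function off $\Sigma$. Define the entire functions

$$v_-(\zeta)=\frac{e^{-\zeta^2/4}}{\sqrt{2\pi}}\int_0^\infty t^ne^{\zeta t-t^2/2}\,dt,\qquad v_+(\zeta)=(-1)^{n+1}v_-(-\zeta),\qquad u=v_--v_+ .$$

All three solve $v''=\frac14W^2v$. For real $\zeta$, $e^{-\zeta^2/4}u$ is the $n$th moment of $N(\zeta,1)$. It is thus a monic polynomial of degree $n$, and $u$ has exactly $n$ zeros.

**LEMMA 3:** *Fix $c>0$ and let $N\to\infty$. Uniformly for $\nu\le N$, $\operatorname{dist}(\zeta,\Sigma)\ge c\sqrt N$ and $\pm\operatorname{Re}\zeta\ge0$,*

$$\frac{u'}{u}\sim\frac W2,\qquad \frac{v_\pm'}{v_\pm}\sim-\frac W2,\qquad \frac{v_\pm}{u}\sim(-1)^n\kappa\,e^{F}.$$

Proof: By symmetry it suffices to treat $u$ and $v_+$ in the closed first quadrant, where $\operatorname{Re}W\ge0$ and $\operatorname{Im}W\ge0$. Put $G=\pi i\nu-F/2$, so that $G'=W/2$.

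We use the Liouville-Green theorem (Olver 1974, Chapter 6, Theorem 11.1). On a path from infinity along which $\operatorname{Re}(\pm G)$ is nondecreasing, it gives a solution $W^{-1/2}e^{\pm G}(1+\epsilon)$ with

$$|\epsilon|,\ |2\epsilon'/W|\ \le\ \exp\Big\{2\int|W^{-1/2}(W^{-1/2})''|\,|d\zeta|\Big\}-1 .$$

Take a vertical ray for the plus sign and a horizontal ray for the minus sign. On these rays $|W|$ is comparable to $|\zeta|+\sqrt N$, so the integral is $O(1/N)$. Each solution is recessive on its ray, and is identified by

$$u\sim\zeta^ne^{\zeta^2/4},\qquad v_+\sim\frac{(-1)^{n+1}n!}{\sqrt{2\pi}}\,\zeta^{-n-1}e^{-\zeta^2/4},\qquad e^G\sim(e/\nu)^{\nu/2}\zeta^\nu e^{\zeta^2/4}\qquad(\zeta\to\infty).$$

Hence, with relative error $O(1/N)$,

$$u\sim(\nu/e)^{\nu/2}W^{-1/2}e^{G},\qquad v_+\sim\frac{(-1)^{n+1}n!}{\sqrt{2\pi}}\,(e/\nu)^{\nu/2}W^{-1/2}e^{-G}.$$

The assertions follow from $e^{-2G}=-e^F$, the bound on $\epsilon'$, and $W'/W^2=O(1/N)$. Q.E.D.

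Proof of Theorem 1: Let $d_n(g)$ denote the uniform distance, on the relevant half line, from $g$ to the rational functions of degree at most $n$. An approximation $r$ with error $d$ gives the bounds $r\pm d$. Conversely, bounds of width $w$ give the approximation $r_2-w/2$, with error at most $w/2$. So the least width is twice the distance. By (1.1), we must show that $d_n(f)\sim2\kappa A$ on $(-\infty,0]$.

Put $\Phi(s)=\Gamma(a+1)e^ss^{-a}$. Hankel's formula for $1/\Gamma$ gives

$$f(s)=\frac1{2\pi i}\int_{\mathcal L}\frac{\Phi(t)\,dt}{t-s} \tag{2.2}$$

for a contour $\mathcal L$ that comes from $-\infty$, passes counterclockwise around $s$ and the negative axis, and returns.

Since $A=\Gamma(a+1)(e/\rho)^aq^\nu$, (1.5) says that $e^H=Ae^P/\Phi$. Define on $\Omega\setminus\gamma$

$$\psi=\Phi\,e^{F\circ\zeta}/A,\qquad T=\psi+1/\psi .$$

Then $\psi=e^P$ in the upper half plane. By Lemma 2(iii), $T$ extends holomorphically to the sphere outside $\gamma$, and $T(-x)=2\cos\phi(x)$. It takes the values $\pm2$ alternately at $2n+2$ points of $[-\infty,0]$. We shall construct a rational function whose error is nearly $\eta T$, where $\eta=(-1)^n\kappa A$.

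*Step 1: Scaling.* Let $N=a+\nu\to\infty$. It is enough to consider sequences along which $(a/N,\nu/N)\to(a_*,\nu_*)$. From now on, regard all functions and curves in the variable $z=s/N$. By homogeneity, $H/N$ and $\zeta/\sqrt N$ are the functions belonging to the parameters $(a/N,\nu/N)$.

On the positive axis, $\zeta$ is determined by equating $\int_0^\zeta\sqrt{t^2+4\nu}\,dt$ to the real increasing branch of $H$. So $\zeta/\sqrt N$ converges there. Univalent functions that are bounded at two points form a normal family. Hence $\zeta/\sqrt N$ converges locally uniformly in $\Omega$ to a univalent function $\zeta_*$.

If $\nu_*>0$, then $\zeta_*$ is the map of Lemma 2 for $(a_*,\nu_*)$. Let $\Sigma_*$ be the corresponding segment, and let $V_j$, $j=0,1,2$, be the preimage of its $(j+1)\delta$-neighborhood. If $\nu_*=0$, then $\zeta_*^2/2=z-1-\log z$, and we let $V_j$ be the disc $|z-1|<(j+1)\delta$. In both cases $\delta$ is small and fixed. Let $V=V_2\setminus\overline V_1$. For large $N$ we have $\gamma\subset V_0$, and Lemma 3 applies to $\zeta(z)$ for $z\in V$.

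By Lemma 2(iii), $\log|\psi|\ge c\nu$ on each compact subset of $\Omega$. If $\nu_*=0$, the logarithmic pole of the Green function and $2\nu\ge1$ also give $\log|\psi|\ge\log(1/\delta)-C$ on $V$, with $C$ independent of $\delta$. Thus

$$\sup_V|\psi|^{-2}\to0\ \ \text{if }\nu_*>0,\qquad \limsup\ \sup_V|\psi|^{-2}\le C\delta^2\ \ \text{if }\nu_*=0. \tag{2.3}$$

*Step 2: Removing the outer part of the contour.* Let $\mathcal L_*$ be the preimage of the imaginary axis under $\zeta_*$. When $\nu_*=0$ this is the curve $t\cot t+it$, $|t|<\pi$. Let $\mathcal L_0$ be the part of $\mathcal L_*$ up to its first meetings with the line $\operatorname{Re}z=-t_0$. Complete it to a contour $\mathcal L$ by two horizontal rays. Let $f_0$ and $f_1$ be the integrals (2.2) over $\mathcal L_0$ and over the rays.

For $|z|\ge1$ we have $|\Phi|/A\le\exp\{N(\operatorname{Re}z+C)\}$. So, for a large fixed $t_0$, $f_1=O(Ae^{-N})$ on $V_2$ and on the negative axis.

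Recall that $\operatorname{Re}F>0$ on the imaginary axis outside $\Sigma$. By the convergence in Step 1, $\operatorname{Re}H\ge cN$ on a fixed neighborhood of $\mathcal L_0\setminus V_0$. In that neighborhood $|T|\ge c|\psi|$, and hence $\Phi/(\eta T)=O(e^{-cN})$. It follows that

$$\tau(z)=\frac1{2\pi i}\int_{\mathcal L_0\setminus V_0}\frac{\Phi(t)}{\eta T(t)}\,\frac{dt}{t-z}$$

tends to zero uniformly on the negative axis and on $V$. (For $z\in V$ close to the path, deform the path slightly.)

Put $g=f_0-\eta T\tau$. The jumps of its two terms cancel, and the logarithmic singularities at the ends of $\mathcal L_0$ are then removable. So $g$ is holomorphic on the sphere outside $\overline V_0$. By (2.2), $f-g=o(A)$ on the negative axis. On $V$,

$$f-g=\begin{cases}o(\eta T)&\text{inside }\mathcal L,\\ \Phi+o(\eta T)&\text{outside }\mathcal L.\end{cases} \tag{2.4}$$

*Step 3: Construction of the rational function.* Let $\omega=y/(N\delta)$, whose modulus is bounded above and below on $V$. Let $\chi=2\omega/W(\zeta)$. This is holomorphic in $\Omega$, because $-W\,d\zeta/ds=yI/\sqrt s$.

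We seek a row vector $Y=(Y_1,Y_2)$ holomorphic in $V_2$, and a row vector $Z=(Z_1,Z_2)$ holomorphic outside $\overline V_1$ with $Z(\infty)=(1,0)$. With $u,u',v_-,v_-'$ evaluated at $\zeta(z)$, set

$$Q=Y_1u+Y_2\chi u',\qquad \tilde Q=Y_1v_-+Y_2\chi v_-' .$$

We require that, on $V$,

$$\frac Qu=Z_1+\omega Z_2,\qquad \frac{\Phi\tilde Q-(f-g)Q}{\eta Tu}=Z_1-\omega Z_2 . \tag{2.5}$$

The left sides are linear in $Y$, with coefficients holomorphic in $V$. Apply Lemma 3, (2.4), and the identity $v_--u=v_+$. The coefficients of $(Y_1,Y_2)$ in the two expressions are found to be

$$(1,\omega)+o(1)\qquad\text{and}\qquad(\psi/T)\,(1,-\omega)+o(1).$$

In this calculation the side of $\mathcal L$ can disagree with the sign of $\operatorname{Re}\zeta$ only near $\mathcal L$. There $|e^F|\ge e^{cN}$, so exchanging $v_+$ and $v_-$ has a negligible effect.

Thus (2.5) has the form $Z=Y+YM$, where the matrix $M$ is holomorphic in $V$ and

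$$\sup_V\|M\|=O(\varepsilon),\qquad \varepsilon=\sup_V|\psi|^{-2}+o(1).$$

We solve this as in Cartan's lemma. By Cauchy's formula, a bounded holomorphic function $h$ on $V$ splits as $h_{\rm in}+h_{\rm out}$. The first part is holomorphic in $V_2$. The second is holomorphic outside $\overline V_1$ and vanishes at infinity. Both are bounded by a constant times $\sup|h|$. When $\nu_*=0$, neither this constant nor the bounds on $|\omega|$ depend on $\delta$, by scale invariance.

By (2.3), for small $\delta$ and large $N$ the equation $Y=(1,0)-(YM)_{\rm in}$ has a unique bounded solution, by contraction. Set $Z=(1,0)+(YM)_{\rm out}$. Then (2.5) holds. By the maximum principle, $Z_1\pm\omega Z_2=1+O(\varepsilon)$ everywhere outside $\overline V_1$.

Now define

$$r=f-\Phi\,\frac{\tilde Q}{Q}\quad\text{in }V_2,\qquad\quad r=g-\eta T\,\frac{Z_1-\omega Z_2}{Z_1+\omega Z_2}\quad\text{outside }\overline V_1 .$$

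By (2.5) the two formulas agree on $V$. So $r$ is meromorphic on the sphere, and hence rational. It is real, because the construction is symmetric under conjugation.

The poles of $r$ are among the zeros of $Q$. Since $Q/u=1+O(\varepsilon)$ on $V$, Rouché's theorem shows that $Q$ has as many zeros in $V_2$ as $u\circ\zeta$. There are at most $n$ of these, because $\zeta$ is univalent. Thus $r$ has degree at most $n$.

*Step 4: The two bounds.* Uniformly on the negative axis,

$$f-r=\eta\,[T+O(\varepsilon)] .$$

Therefore $d_n(f)\le\kappa A[2+O(\varepsilon)]$. Also, $f-r$ alternates in sign at $2n+2$ points, with modulus at least $\kappa A[2-O(\varepsilon)]$. (The point at infinity may be replaced by a distant finite point.) If some $\tilde r$ of degree at most $n$ had a smaller error, then $r-\tilde r$ would change sign $2n+1$ times. This is impossible, since its numerator has degree at most $2n$.

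Hence $d_n(f)=\kappa A[2+O(\varepsilon)]$. The theorem follows from (2.3), on letting $\delta\to0$ in the case $\nu_*=0$. Q.E.D.

The expression simplifies in three cases.

**COROLLARY:** *(a) As $p\to\infty$, uniformly for $0\le n\le p$,*

$$w_n(p)=\frac{n!}{(8p)^n}\exp\{O(n^2/p)+o(1)\}.$$

*(b) If $p\to\infty$ and $n/p\to\alpha\in(0,\infty)$, then*

$$w_n(p)^{1/n}\to\max_{0<m<m_0}q\,(2\mathbf E/K-1)^{1/(2\alpha)} .$$

*(c) If $p$ is fixed and $n\to\infty$, then*

$$w_n(p)\sim4\,\frac{p-2}{p}\,\Gamma(p/2)\Big(\frac{K(m_0)^2}{\pi^2n}\Big)^{p/2-1}q_0^{\,n+1/2}.$$

Proof: For (a), use $q=(m/16)[1+O(m)]$ and $\log\xi=-m+O(m^2)$. The maximum of $q^\nu\xi^a$ is then $[\nu/(16ea)]^\nu e^{O(\nu^2/a)}$, and $\Gamma(a+1)(e/a)^a\sim\sqrt{2\pi a}$. Part (b) is immediate. For (c), (1.4) gives $\xi\sim aK(m_0)^2/(\pi^2n)$, and (1.2) then gives $\nu\log(q/q_0)\to-a$. Q.E.D.

Part (c) agrees with the known ratio for fixed index, while the ratio in (b) is always smaller than $q_0$. By (a), for large $p$ the width $2(p-2)/p^2$ can be reduced by a factor of 16 without raising the degree, and by no larger factor.

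The optimal bounds of degree one can be displayed to first order. Let $t=(p-2)/(p-2+\lambda)$. Expanding $a/(a+J)$ about the mean of $J$ gives $f(-\lambda/2)=t+t^2(1-t)/a+O(a^{-2})$, uniformly in $\lambda$. Hence

$$(p-2)E|X|^{-2}=\frac{p-\frac78}{p-1+\lambda}-\frac2p\,t\Big(t-\frac34\Big)^2+O(p^{-2}),$$

and the subtracted term ranges from 0 to $1/(8p)$.

## 3. THE LEAST WIDTH FOR THE POSITIVE PART ESTIMATOR

For $\delta^{js}$, each additional degree gains a factor of order $1/p$. The risk ratio of $\delta^+$ has the same limit, but for it this gain stops after degree one.

**THEOREM 2:** *There are absolute constants $c,C>0$ such that, for $1\le n\le cp$,*

$$\frac{e^{-Cn}}{p}\le w_n^+(p)\le\frac{Ce^{-cn}}{p}.$$

Proof: Let $t=|X|^2$, $\Pi(\lambda)=\Pr(t<p-2)$, and $\Delta(\lambda)=R(\theta,\delta^{js})-R(\theta,\delta^+)$. The unbiased risk estimate of Stein (1981) gives

$$\Delta=Eh(t),\qquad h(t)=\Big[4-\frac{(p-2-t)^2}{t}\Big]1_{\{t<p-2\}} .$$

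On the other hand, when $t<p-2$ the two losses differ by $(p-2-t)^2/t+2[(p-2)/t-1]\,\theta'X$. Since $E(\theta'X\mid t)\ge0$, it follows that $\Delta\ge4\Pi-\Delta$. Thus

$$2\Pi\le\Delta\le4\Pi. \tag{3.1}$$

We first bound $d_k(\Delta)$ from below, by a comparison of the kind used by Newman (1974) for the exponential. There is $\pi_0>0$ such that $\Pi(0)\ge\pi_0$ for all $p\ge3$. The function $\Pi$ decreases to zero. It is log-concave in $|\theta|$, since a convolution of log-concave functions is log-concave (Prékopa 1973).

Suppose that $r$ has degree at most $k$ and $|r-\Delta|\le\varepsilon$, where $0<\varepsilon<\pi_0$. Choose $\lambda_0$ with $\Pi(\lambda_0)=\varepsilon$. Then $\Pi(\lambda_0/4)\ge\sqrt{\pi_0\varepsilon}$. By (3.1),

$$r\ge\sqrt{\pi_0\varepsilon}\ \text{ on }[0,\lambda_0/4],\qquad |r|\le5\varepsilon\ \text{ on }[\lambda_0,2\lambda_0].$$

The function $4\int_0^{1/4}\log|x-z|\,dx-\int_1^2\log|x-z|\,dx$ is continuous in $z\in\mathbb C$ and vanishes at infinity. Let $C_0$ bound its modulus. Factoring $r(\lambda_0x)$ shows that the averages of $\log|r|$ over the two intervals differ by at most $2kC_0$. Hence $\sqrt{\pi_0/\varepsilon}\le5e^{2kC_0}$, and

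$$d_k(\Delta)\ge\pi_0\,e^{-4C_0k}/25 . \tag{3.2}$$

Next we bound $d_k(\Delta)$ from above, for $p\ge9$ and $1\le k\le p$. The density of $t$ relative to the central chi-square density has the Laguerre expansion

$$\sum_{j\ge0}(-\lambda/2)^j\,L_j^{(a)}(t/2)/(p/2)_j .$$

Under the central law, $E[L_j^{(a)}(t/2)]^2=(p/2)_j/j!$, and $Eh^2$ is bounded in $p$ by Hölder's inequality. So the $j$th Taylor coefficient of $\Delta$ is $O([j!\,(2p)^j]^{-1/2})$.

Let $\Delta_k$ be the Taylor polynomial of degree $k$, and let $\lambda_1=\sqrt{kp}/10$. At $\lambda=2\lambda_1$ the $j$th term of the series is $O([(k/50)^j/j!]^{1/2})$. Consequently

$$|\Delta-\Delta_k|=O(4^{-k})\ \text{ for }\lambda\le2\lambda_1,\qquad |\Delta_k|=O\big(e^{k/50}[\lambda/(2\lambda_1)]^k\big)\ \text{ for }\lambda\ge2\lambda_1 .$$

The Chernoff bound $\Pi(\lambda)\le\exp\{-\lambda^2/[4(p+2\lambda)]\}$ (Birgé 2001) and (3.1) give $\Delta\le4e^{-k/480}$ for $\lambda\ge\lambda_1$. Now compare $\Delta$ with

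$$\frac{\Delta_k(\lambda)}{1+[2\lambda/(3\lambda_1)]^k}$$

separately on $[0,\lambda_1]$, $[\lambda_1,2\lambda_1]$ and $[2\lambda_1,\infty)$. This yields

$$d_k(\Delta)=O(e^{-k/480}). \tag{3.3}$$

Finally, take $c$ small. Then $1\le n\le cp$ forces $p$ to be large, and part (a) of the Corollary gives $w_{k+1}(p)\le p^{-1}(C_1c)^k$ for $1\le k\le cp$, with $C_1$ absolute. The two risk ratios differ by $\Delta/p$, and the degree of a sum is at most the sum of the degrees. So

$$w_n^+(p)\ge\frac2p\,d_{2n+1}(\Delta)-w_{n+1}(p),\qquad w^+_{2k+1}(p)\le w_{k+1}(p)+\frac2p\,d_k(\Delta).$$

For sufficiently small $c$, the first inequality and (3.2) give the lower bound. The second and (3.3) give the upper bound for $n\ge3$, since $w_n^+$ is nonincreasing in $n$. For $n=1,2$, use $w_n^+(p)\le w_1(p)+4/p$. Q.E.D.

For a fixed integer $j\ge2$ and $p\to\infty$, the least degree giving width $O(p^{-j})$ is therefore $j$ for $\delta^{js}$, and is of exact order $\log p$ for $\delta^+$. We have not determined the best constants in Theorem 2.

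## REFERENCES

Aptekarev, A. I. (2002). Sharp constants for rational approximations of analytic functions. *Sb. Math.*, 193, 1–72.

Birgé, L. (2001). An alternative point of view on Lepski's method. In *State of the Art in Probability and Statistics*, IMS Lecture Notes 36, 113–133.

Casella, G. and Hwang, J. T. (1982). Limit expressions for the risk of James-Stein estimators. *Canad. J. Statist.*, 10, 305–309. Report version: BU-766-M, Biometrics Unit, Cornell University.

Gonchar, A. A. and Rakhmanov, E. A. (1987). Equilibrium distributions and degree of rational approximation of analytic functions. *Mat. Sb.*, 134, 306–352.

Magnus, A. P. (1994). Asymptotics and super asymptotics for best rational approximation error norms to the exponential function (the '1/9' problem) by the Carathéodory-Fejér method. In *Nonlinear Numerical Methods and Rational Approximation II*, Kluwer, 173–185.

Magnus, A. P. and Meinguet, J. (2024). Strong asymptotics of the best rational approximation to the exponential function on a bounded interval. *Sb. Math.*, 215, 1666–1719.

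Newman, D. J. (1974). Rational approximation to $e^{-x}$. *J. Approx. Theory*, 10, 301–303.

Olver, F. W. J. (1974). *Asymptotics and Special Functions*. Academic Press, New York.

Olver, F. W. J. (1975). Second-order linear differential equations with two turning points. *Philos. Trans. Roy. Soc. London A*, 278, 137–174.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 335–343.

Schmelzer, T. (2026). The '1/9'-problem for the $\varphi$-functions. arXiv:2609.14489.

Schmelzer, T. and Trefethen, L. N. (2007). Evaluating matrix functions for exponential integrators via Carathéodory-Fejér approximation and contour integrals. *Electron. Trans. Numer. Anal.*, 29, 1–18.

Stahl, H. and Schmelzer, T. (2009). An extension of the '1/9'-problem. *J. Comput. Appl. Math.*, 233, 821–834.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9, 1135–1151.

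Xue, F. and Zhang, T. (2026). Pole rigidity in root-optimal rational approximation of the exponential on infinite sectors. arXiv:2611.19119.
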